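\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\newcommand{\dualgap}{\textup{D-Gap}}
\newcommand{\neregret}{\textup{NE-Reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\lgap}{lgap}
\DeclareMathOperator{\avg}{avg}
\begin{document}
\title{The Minimax Duality Gap of the Online Saddle Point Problem under Gradient Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The Minimax Duality Gap under Gradient Feedback}
\institute{}
\maketitle

\begin{abstract}
Offline, a Lipschitz convex-concave game is no harder than a convex minimization problem: $T$ subgradients give accuracy $T^{-1/2}$ in both. We show that this equivalence fails online, where every query is played and its duality gap is charged. For games with total payoff variation at most $V$, the dimension-free minimax cumulative duality gap under subgradient feedback is $\Theta(T^{3/5}+T^{5/7}V^{2/7})$. In particular, it is $\Theta(T^{3/5})$ in a fixed game. The lower bound holds for coordinated, randomized players with any exact local oracle. It is attained by uncoupled players with noisy subgradients. The optimal anytime last-iterate rate in expectation is $t^{-2/5}$. Up to a logarithm, the exponents $3/5$ and $2/5$ are also optimal for the linearized gap of smooth games with noisy gradients. Independent proximal updates escape the lower bound and achieve $O(\sqrt T+T^{2/3}V^{1/3})$.

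\keywords{Online Saddle Point Problem \and Duality Gap \and Lower Bound \and Last-Iterate Convergence.}
\end{abstract}

\section{Introduction}

In the Online Saddle Point (OSP) problem~\cite{cardoso}, two players face a sequence of convex-concave payoff functions $f_t\colon X\times Y\to\R$. In round $t$ they commit to a pair $z_t=(x_t,y_t)$, and only then receive information about $f_t$. Player~1 minimizes and Player~2 maximizes. They want to be near an equilibrium in most rounds, including the rounds they spend learning.

Two metrics, both from~\cite{zhang22}, quantify this goal.
\begin{itemize}
\item[1)] The cumulative duality gap is
\[
\dualgap_T=\sum_{t=1}^T\gap_{f_t}(z_t),\qquad
\gap_f(x,y)=\max_{y'\in Y}f(x,y')-\min_{x'\in X}f(x',y).
\]
\item[2)] The dynamic Nash equilibrium regret is
\[
\neregret_T=\Big|\sum_{t=1}^T\Big(f_t(x_t,y_t)-\min_{x\in X}\max_{y\in Y}f_t(x,y)\Big)\Big|.
\]
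\end{itemize}

Meng and Liu~\cite{meng} argue that cancellation makes the second metric unreliable. For Lipschitz payoffs with total variation $V_T$, they bound the first by $\widetilde O(1+V_T)$. Their online proximal point method observes all of $f_t$ and solves a regularized game in every round. Most learning algorithms see only a subgradient. How small a duality gap can they achieve?

To our knowledge, this was open even for a fixed game. Subgradient descent-ascent has an \emph{average} iterate with gap $O(T^{-1/2})$~\cite{njls,ny}, but the iterates it plays may cycle far from equilibrium. Running it for $T^{2/3}$ rounds and then playing the average gives $\dualgap_T=O(T^{2/3})$. The lower bound inherited from convex minimization is $\Omega(\sqrt T)$. We show that neither bound is tight.

\begin{table}[t]
\centering\small\setlength{\tabcolsep}{0.5em}
\caption{Dimension-free bounds on the cumulative gap. Here $V$ bounds the payoff variation, and tildes hide logarithmic factors. The last row concerns the linearized gap of Section~\ref{sec:metrics}.}
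\label{tab:results}
\begin{tabular}{llll}
\toprule
Payoffs & Feedback & Bound & Source\\
\midrule
Lipschitz & all of $f_t$ & $\widetilde O(1+V)$ & \cite{meng}\\
Lipschitz & own loss function & $O(\sqrt T+T^{2/3}V^{1/3})$ & Thm.~\ref{thm:prox}\\
Lipschitz & exact or noisy subgradient & $\Theta(T^{3/5}+T^{5/7}V^{2/7})$ & Thms.~\ref{thm:lower}, \ref{thm:upper}\\
smooth, fixed & exact gradient & $O(\log T)$ & \cite{caizheng}\\
smooth, fixed & noisy gradient & $\widetilde\Theta(T^{3/5})$ & Thm.~\ref{thm:smooth}\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Contributions}
We determine the minimax duality gap under gradient feedback up to absolute constants; see Table~\ref{tab:results}. The main step is the lower bound. Classical hard instances limit the information in each query, so they bound only the number of queries. We construct a game in which \emph{the information in a query is at most proportional to the duality gap of that query}. Players who stay near equilibrium learn slowly, and players who learn quickly pay for it.

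The matching algorithm explores with damped dynamics and then plays their average. We also determine the optimal anytime last-iterate rate, and we prove analogous results for smooth games with noisy gradients. Finally, two players who take proximal steps on their own losses do polynomially better than every gradient method, even without communicating. The obstruction is therefore the locality of the feedback.

\subsubsection{Related Work}
Zhang et al.~\cite{zhang22} bound the duality gap of time-varying matrix games under gradient feedback. Vyas and Bullins~\cite{vyas} study other metrics, and bound the duality gap under additional curvature conditions. With one player, $\dualgap_T$ is the dynamic regret, whose minimax rate under noisy gradients is $T^{2/3}V^{1/3}$ for $1\le V\le T$~\cite{bgz}.

In fixed smooth games, exact gradients give an anytime last-iterate rate of $O(1/t)$~\cite{caizheng}. The average-to-last-iterate reduction of~\cite{a2l} requires linear utilities. With noisy gradients, perturbation methods give slower polynomial rates~\cite{abe,zheng}. Recursive anchoring~\cite{allenzhu,chenluo} reaches accuracy $\widetilde O(T^{-1/2})$ at its final output, but its intermediate queries are not charged. Fiegel et al.~\cite{fiegel} show that anytime convergence is slower than $t^{-1/2}$ for uncoupled players with bandit feedback. Theorem~\ref{thm:lower} requires neither noise nor uncoupling.

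We use several known devices. Hiding a chain by increasing offsets and a random rotation goes back to~\cite{nem94,ny,ws}, and hiding a link behind a rare event to~\cite{arjevani}. Damping by a trailing anchor appears in~\cite{gadjov,smoothed}. Shared randomness is used to mix exploration with exploitation in~\cite{fiegel}. Our proximal method is a regularized, discrete form of best-response dynamics~\cite{hofbauer}, analyzed through a smoothed gap in the spirit of~\cite{nesterov}.

\section{Preliminaries}

We write $1\!:\!n$ for $\{1,\dots,n\}$, $(a)_+$ for $\max\{a,0\}$, and $\avg$ for an arithmetic mean. The relation $a\lesssim b$ means $a\le Cb$, where $C$ always denotes an absolute constant. The norm $\norm{\cdot}$ is Euclidean, $|\cdot|_1$ is the $\ell_1$ norm, and $\Pi_S$ is the projection onto $S$. We set $Z=X\times Y$.

We use two standard facts. First, minimum and maximum can be exchanged for a continuous convex-concave function on compact convex sets. Second, if $p$ is uniform on the unit sphere of a $D$-dimensional subspace and $\norm{x}\le1$, then~\cite[Lemma~2.2]{ball}
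\begin{equation}\label{eq:sphere}
\Pr\big(|\ip{x}{p}|\ge\beta\big)\le2e^{-D\beta^2/2}.
\end{equation}

Define $A\colon\R^n\to\R^n$ by $(Av)_i=n^{-1/2}\sum_{l\ge i}v_l$, so that $\norm{Av}\le|v|_1$. For $\varphi\in\R^n$ let $(\nabla\varphi)_i=\varphi_i-\varphi_{i-1}$, with $\varphi_0=0$. Summation by parts gives
\begin{equation}\label{eq:parts}
\ip{\varphi}{v}=\sqrt n\,\ip{\nabla\varphi}{Av}\le\sqrt n\,\norm{\nabla\varphi}\,\norm{Av}.
\end{equation}

\section{Main Results}

We first fix the model and compare the metrics. We then state the lower bound, the algorithm that matches it, and the results for smooth games and proximal updates. Proofs are in the technical appendix.

\subsection{Assumptions}

\noindent\textbf{Assumption 1.} \emph{$X$ and $Y$ are nonempty compact convex subsets of the Euclidean unit ball of $\R^d$.}

\smallskip
\noindent\textbf{Assumption 2.} \emph{Each $f_t$ is convex-concave and $1$-Lipschitz in each variable. For a given $V\in[0,T]$,}
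\[
V_T:=\sum_{t=2}^T\rho(f_t,f_{t-1})\le V,\qquad\text{where }\rho(f,f')=\max_{z\in Z}|f(z)-f'(z)|.
\]

Other radii and Lipschitz constants follow by rescaling. We consider three kinds of feedback.

Under \emph{gradient feedback}, the players receive $g_t=F_t+\xi_t$. The two blocks of $F_t$ are subgradients, of norm at most one, of $f_t(\cdot,y_t)$ at $x_t$ and of $-f_t(x_t,\cdot)$ at $y_t$. Given the past, $z_t$ and $F_t$, the noise $\xi_t$ has mean zero and $\E\norm{\xi_t}^2\le1$. The feedback is \emph{exact} if $\xi_t=0$. It is \emph{memoryless} if the conditional law of $g_t$ depends only on $(f_t,z_t)$.

Under \emph{local feedback}, the players receive $\mathcal O(f_t,z_t)$. Here $\mathcal O$ is any map such that $\mathcal O(f,z)=\mathcal O(f',z)$ whenever $f=f'$ near $z$. This covers exact subgradients, function values, whole subdifferentials and higher derivatives.

Under \emph{own-loss feedback}, Player~1 sees the function $f_t(\cdot,y_t)$ and Player~2 sees $f_t(x_t,\cdot)$.

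In the lower bounds, one randomized algorithm controls both players, and the payoff sequence is fixed in advance.

\subsection{Discussion on Performance Metrics}\label{sec:metrics}

Consider a fixed game with saddle point $(x^*,y^*)$. Since $f(x^*,y_t)\le f(x^*,y^*)\le f(x_t,y^*)$, the metric $\neregret_T$ is at most the larger of the players' static regrets. Projected subgradient steps make both regrets $O(\sqrt T)$~\cite{zinkevich}. Theorem~\ref{thm:lower} will show that the two metrics have different minimax exponents, even when the environment never changes.

For differentiable $f$, let $F=(\nabla_xf,-\nabla_yf)$. Work on smooth monotone games commonly uses the \emph{linearized gap}
\[
\lgap(z)=\max_{z'\in Z}\ip{F(z)}{z-z'}\ \ge\ \gap_f(z).
\]
We use it only in Section~\ref{sec:smooth}.

\subsection{Duality Gap Lower Bound}

\begin{theorem}[Duality Gap Lower Bound]\label{thm:lower}
There are absolute constants $c,T_0>0$ with the following property. Let $T\ge T_0$, $V\in[0,T]$ and $d\ge T^4$, and let $X=Y$ be the unit ball of $\R^d$. For every randomized algorithm with local feedback, some sequence $f_{1:T}$ satisfying Assumption~2 forces
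\[
\E\,\dualgap_T\ge c\big(T^{3/5}+T^{5/7}V^{2/7}\big).
\]
\end{theorem}

Let $K\approx T^{1/5}$ and $n=K^5$. Up to rotations and terms of order $K^{-2}$, the hard game for $V=0$ is
\[
f(x,y)=\min_{0\le u_i\le1/K,\ |u|_1\le1}\ \Big\{\sqrt K\,\ip{u}{y}+\norm{x-Au}\Big\}.
\]
The omitted terms reward mass in $u$. To reach a gap below $K^{-2}$, the players must discover a constant fraction of the $n$ coordinates.

Suppose that the minimizer $u$ at a query puts mass $\theta$ on undiscovered coordinates. This mass is packed as early as the cap $1/K$ allows, so the query reveals about $K\theta$ coordinates. Concentrated mass can be exploited by the opponent, and we show that the query has gap $\Omega(\theta/K)$. Each coordinate therefore costs $\Omega(K^{-2})$, whatever the speed of exploration. The total cost is $\Omega(K^3)$.

\subsection{Damped Descent-Ascent}

Accuracy $K^{-2}$ takes $K^4$ subgradients. To match the lower bound, the rounds that collect them must have average gap $O(1/K)$. We achieve this by taking gradient steps on a proximal objective whose center $a_t$ trails the iterate. Starting from $a_1=z_1\in Z$, let
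\begin{equation}\label{eq:dda}
r_t=z_t-a_t,\qquad z_{t+1}=\Pi_Z\big(z_t-\eta(g_t+r_t)\big),\qquad a_{t+1}=a_t+\eta r_t.
\end{equation}
The update splits over the two players, and each uses only their own block of $g_t$.

\begin{algorithm}[t]
\caption{Damped Descent-Ascent with Commitment}\label{alg:dda}
\begin{algorithmic}[1]
\Require An integer $K\ge2$ and a point $z^\circ\in Z$.
\For{each block of $K^5$ consecutive rounds}
\State Starting from $z^\circ$, play \eqref{eq:dda} with $\eta=K^{-2}$ for $K^4$ rounds \Comment{Exploration}
\State Play the average $\bar z$ of these $K^4$ pairs until the block ends \Comment{Commitment}
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Performance of Algorithm~\ref{alg:dda}]\label{thm:upper}
Under Assumptions~1 and~2 and gradient feedback, Algorithm~\ref{alg:dda} with $K=\lceil2\min\{T^{1/5},(T/V)^{1/7}\}\rceil$ satisfies
\[
\E\,\dualgap_T\lesssim T^{3/5}+T^{5/7}V^{2/7}.
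\]
Here $T/0=\infty$, and the environment may be adaptive.
\end{theorem}

At one prescribed round $T$, the players can reach gap $O(T^{-1/2})$ by playing an average. They cannot do so at all rounds.

\begin{corollary}[Anytime Last-Iterate Rate]\label{cor:last}
In a fixed game with memoryless gradient feedback, players with a shared random seed can ensure $\E\gap_f(z_t)\lesssim t^{-2/5}$ for all $t\ge1$. No algorithm with local feedback has a dimension-free guarantee of order $o(t^{-2/5})$.
\end{corollary}

\subsection{Smooth Games with Noisy Gradients}\label{sec:smooth}

With exact gradients, smoothness reduces the cumulative gap to $O(\log T)$~\cite{caizheng}. Noise restores the exponent $3/5$ for the linearized gap.

\begin{theorem}[Linearized Gap of Smooth Games]\label{thm:smooth}
Consider fixed games that satisfy Assumptions~1 and~2 and whose operator $F$ is $1$-Lipschitz, under memoryless gradient feedback.
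\begin{itemize}
\item[(a)] For every $T\ge2$, uncoupled players can ensure $\E\sum_{t\le T}\lgap(z_t)\lesssim(T\log T)^{3/5}$. With a shared seed, they can ensure $\E\lgap(z_t)\lesssim t^{-2/5}\log(2t)$ for all $t\ge1$.
\item[(b)] There are absolute constants $c,T_0>0$ such that, for $T\ge T_0$ and unit balls of dimension $d\ge T^5$, every randomized algorithm has $\E\sum_{t\le T}\lgap(z_t)\ge cT^{3/5}$ for some such game and oracle.
\end{itemize}
\end{theorem}

The proof of (a) uses only that $F$ is monotone, bounded and Lipschitz. It therefore applies to smooth monotone games with any number of players.

\subsection{Independent Proximal Updates}

Under own-loss feedback, let $\lambda_t=t^{-1/2}$, and let each player average proximal responses:
\begin{equation}\label{eq:prox}
\begin{aligned}
\hat x_t&=\arg\min_{x\in X}\Big\{f_t(x,y_t)+\tfrac{\lambda_t}{2}\norm{x}^2\Big\},&\qquad x_{t+1}&=\frac{tx_t+\hat x_t}{t+1},\\
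\hat y_t&=\arg\max_{y\in Y}\Big\{f_t(x_t,y)-\tfrac{\lambda_t}{2}\norm{y}^2\Big\},& y_{t+1}&=\frac{ty_t+\hat y_t}{t+1}.
\end{aligned}
\end{equation}

\begin{theorem}[Performance of Independent Proximal Updates]\label{thm:prox}
Under Assumptions~1 and~2, update~\eqref{eq:prox} satisfies $\gap_{f_t}(z_t)\le7/\sqrt t+2V_t$ for all $t$. Restarting it every $\lceil\min\{T,(T/V)^{2/3}\}\rceil$ rounds gives $\dualgap_T\lesssim\sqrt T+T^{2/3}V^{1/3}$.
\end{theorem}

\section{Conclusion}

Under gradient feedback, the minimax duality gap of the OSP problem is $\Theta(T^{3/5}+T^{5/7}V^{2/7})$. Playing near equilibrium is thus polynomially harder than computing an equilibrium or keeping NE-Reg small. Proximal updates have a provable advantage even when the players run them separately.

We leave two questions open. Algorithm~\ref{alg:dda} is tuned with $V$, and we do not know whether its rate is attainable when $V$ is unknown. Also, Theorem~\ref{thm:smooth}(b) concerns the linearized gap, so the duality gap of smooth noisy games may have an exponent below $3/5$.

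\clearpage
\appendix
\begin{center}{\Large\textbf{Technical Appendix}}\end{center}

\section{Proof of Theorem~\ref{thm:lower}}

\subsubsection{The games}
Fix an integer $J\ge1$ and a multiple $K\ge24$ of $4$. Set
\[
n=K^5,\qquad\eps=\sqrt{K/n}=K^{-2},\qquad\bar k=n/128,\qquad\beta=K^{-8}.
\]
Write $u\in\R^{Jn}$ as $(u^1,\dots,u^J)$ with $u^l\in\R^n$, and let $A$ act on each $u^l$ separately. Define
\[
U=\{u\in\R^{Jn}:0\le u^l_i\le1/K\text{ for all }l,i,\ |u|_1\le1\}.
\]
On $U$ we have $\sqrt K\norm{u}\le1$ and $\norm{Au}\le1$.

Let $P,Q\in\R^{d\times Jn}$ have orthonormal columns $p^l_i$ and $q^l_i$, respectively. Write $x^l_i=\ip{x}{p^l_i}$ and $y^l_i=\ip{y}{q^l_i}$. With $h(v)=\sqrt{\eps^2+\norm{v}^2}$, define for $j\in1\!:\!J$
\begin{align*}
H_j(x,y,u)&=\sqrt K\ip{Qu}{y}+h(x-PAu)+\frac{\eps}{n}\sum_{l,i}i\,u^l_i-8\eps|u^j|_1,\\
f^j(x,y)&=\min_{u\in U}H_j(x,y,u).
\end{align*}
For $u\in U$ the term $|u^j|_1$ is linear, so $H_j$ is jointly convex in $(x,u)$ and affine in $y$. Hence $f^j$ is convex-concave. It is $1$-Lipschitz in each variable, and
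\begin{equation}\label{eq:switch}
\rho(f^{j+1},f^j)\le8\eps.
\end{equation}

\subsubsection{The cost of a query}
For $w\in\R^n$ with $w\ge0$, let
\[
\Gamma(w)=\min_{v\ge0,\ |v|_1\le1}\Big\{\sqrt K\norm{v}+\norm{A(w-v)}+8\eps(1-|v|_1)\Big\}.
\]

\begin{lemma}\label{lem:gamma}
If $(x,y)\in Z$ and $u$ minimizes $H_j(x,y,\cdot)$ over $U$, then $2\gap_{f^j}(x,y)\ge\Gamma(u^j)-4\eps$.
\end{lemma}

\begin{proof}
Let $\bar x=PAu\in X$ and $\delta=\norm{x-\bar x}$. We have $f^j(\bar x,y)\le H_j(\bar x,y,u)\le f^j(x,y)-\delta+\eps$. Therefore
\begin{equation}\label{eq:first}
\gap_{f^j}(x,y)\ge\delta-\eps.
\end{equation}
Let $u^*\in U$ have all entries equal to $1/n$ in its $j$-th part, and zeros elsewhere. Then $\sqrt K\norm{u^*}=\eps$, so
\[
\min_{x'\in X}f^j(x',y)\le H_j(PAu^*,y,u^*)\le\eps+\eps+\eps-8\eps=-5\eps.
\]
For $v\in U$ we have $h(x-PAv)\ge\norm{A(u^j-v^j)}-\delta$. Exchanging maximum and minimum, and dropping the nonnegative offsets, gives
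\begin{align*}
\max_{y'\in Y}f^j(x,y')&\ge\min_{v\in U}\Big\{\sqrt K\norm{v}+h(x-PAv)-8\eps|v^j|_1\Big\}\\
&\ge\Gamma(u^j)-\delta-8\eps.
\end{align*}
Thus $\gap_{f^j}(x,y)\ge\Gamma(u^j)-\delta-3\eps$. Add~\eqref{eq:first}.\qed
\end{proof}

\begin{lemma}\label{lem:test}
Let $w\in\R^n$ with $w\ge0$.
\begin{itemize}
\item[(a)] If $w$ is supported on $1\!:\!\bar k$, then $\Gamma(w)\ge8\eps$.
\item[(b)] If $K^3\le k\le\bar k$, then $\sum_{k<i\le k+K}w_i\le3K\,\Gamma(w)$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $v$ attain the minimum in $\Gamma(w)$.

(a) Take $\varphi_i=\min\{1,(i/\bar k-1)_+\}$. Then $\ip{\varphi}{w}=0$, $\norm{\mathbf1-\varphi}^2\le2\bar k$ and $\norm{\nabla\varphi}^2=1/\bar k$. By~\eqref{eq:parts},
\[
|v|_1=\ip{\mathbf1-\varphi}{v}+\ip{\varphi}{v-w}\le\frac{\sqrt n}{8}\norm{v}+\sqrt{128}\,\norm{A(w-v)}.
\]
Multiply by $8\eps$, and use $\eps\sqrt n=\sqrt K$ and $8\sqrt{128}\,\eps\le1$. This gives $8\eps|v|_1\le\sqrt K\norm{v}+\norm{A(w-v)}$, which is the claim.

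(b) Take $\varphi_i=(1-|i-k|/K^3)_+$, which vanishes at $i=0$. Then $\norm{\varphi}^2\le2K^3$ and $\norm{\nabla\varphi}^2\le2K^{-3}$. Also $\varphi_i\ge1/2$ for $k<i\le k+K$. By~\eqref{eq:parts},
\[
\frac12\sum_{k<i\le k+K}w_i\le\ip{\varphi}{v}+\ip{\varphi}{w-v}\le\sqrt2K\Big(\sqrt K\norm{v}+\norm{A(w-v)}\Big).
\]
The right side is at most $\sqrt2K\,\Gamma(w)$.\qed
\end{proof}

\subsubsection{The information in a query}
Call an index $(l,i)$ \emph{$(j,k)$-hidden} if $l>j$, or if $l=j$ and $i>k$. Let $f^{j,k}$ be the minimum of $H_j$ over those $u\in U$ that vanish on all $(j,k)$-hidden indices. For such $u$, the vector $Au$ also vanishes there. Thus $f^{j,k}$ does not depend on the hidden columns of $P$ and $Q$. Moreover,
\begin{equation}\label{eq:sandwich}
f^j\le f^{j,k'}\le f^{j,k}\qquad\text{for }k\le k'\le n.
\end{equation}
Call $(x,y)$ \emph{$(j,k)$-blind} if $|x^l_i|<\beta$ and $|y^l_i|<\beta$ for all $(j,k)$-hidden indices. This is an open condition.

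\begin{lemma}\label{lem:progress}
Let $K^3\le k\le n$, and let $z\in Z$ be $(j,k)$-blind. There is $k'\in[k,n]$ such that $f^j=f^{j,k'}$ on a neighborhood of $z$. If $k\le\bar k-K$, then in addition
\[
\gap_{f^j}(z)\ge2K^{-2}\qquad\text{and}\qquad k'-k\le13K^2\gap_{f^j}(z).
\]
\end{lemma}

\begin{proof}
The partial derivatives of $H_j$ on $U$ are
\[
\frac{\partial H_j}{\partial u^l_i}=\sqrt K\,y^l_i+\frac{\eps i}{n}-8\eps\,\mathbf1\{l=j\}+\frac{\sum_{s\le i}\big((Au^l)_s-x^l_s\big)}{\sqrt n\;h(x-PAu)}.
\]
The last denominator is at least $\sqrt n\,\eps\ge1$, and $Au^l\ge0$. Put $\gamma=\eps/n-3\sqrt K\beta$, which is positive because $K>9$. At every blind point and for every $u\in U$,
\[
\frac{\partial H_j}{\partial u^l_i}\ge i\gamma\quad(l>j),\qquad
\frac{\partial H_j}{\partial u^j_{i+1}}-\frac{\partial H_j}{\partial u^j_i}\ge\gamma\quad(k<i<n).
\]
Hence every minimizer $u$ at a blind point has $u^l=0$ for $l>j$. It also has $u^j_i=1/K$ whenever $i>k$ and $u^j_{i+1}>0$, since otherwise moving mass from $i+1$ to $i$ would decrease $H_j$. Writing $\theta(u)=\sum_{i>k}u^j_i\le1$, we conclude that
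\begin{equation}\label{eq:packed}
u^j_i=0\qquad\text{for all }i>k+\lceil K\theta(u)\rceil.
\end{equation}

The minimizers at $z$ form a compact set. Choose one, $u$, with the largest value $\theta=\theta(u)$, and let $k'=\min\{n,k+\lfloor K\theta\rfloor+1\}$. Points near $z$ are blind. As they approach $z$, every limit of their minimizers is a minimizer at $z$. So on some neighborhood of $z$, every minimizer $u'$ has $K\theta(u')<\lfloor K\theta\rfloor+1$. By~\eqref{eq:packed}, $f^j=f^{j,k'}$ on that neighborhood.

Now let $k\le\bar k-K$. By~\eqref{eq:packed}, $u^j$ is supported on $1\!:\!k+K$. Lemma~\ref{lem:test} gives $\Gamma(u^j)\ge\max\{8\eps,\theta/(3K)\}$. Lemma~\ref{lem:gamma} then gives
\[
\gap_{f^j}(z)\ge\frac{\Gamma(u^j)}4\ge\max\Big\{\frac2{K^2},\frac{\theta}{12K}\Big\}.
\]
Therefore $k'-k\le K\theta+1\le13K^2\gap_{f^j}(z)$.\qed
\end{proof}

\subsubsection{The interaction}
Suppose that $Jn\le T$. The environment presents $f^j$ throughout the $j$-th block of $n$ rounds, and keeps $f^J$ after block $J$. Draw $P$ and $Q$ independently and uniformly among matrices with orthonormal columns.

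For each $j\in1\!:\!J$ and $K^3\le k\le n$, define an auxiliary environment $\mathcal E_{j,k}$. It presents $f^{l,n}$ in each block $l<j$, and $f^{j,k}$ afterwards. Run the algorithm in all environments with the same random seed.

Condition on the seed and on the columns that are not $(j,k)$-hidden. The run in $\mathcal E_{j,k}$ is then fixed, while each hidden column is uniform on the sphere of a subspace of dimension at least $d-Jn$. Let $\mathcal B$ be the event that, for all $(j,k)$, every query of the run in $\mathcal E_{j,k}$ is $(j,k)$-blind. There are at most $T$ environments, $T$ rounds and $2T$ columns. By~\eqref{eq:sphere},
\[
\Pr(\mathcal B^c)\le4T^3\exp\big(-(d-T)K^{-16}/2\big)\le\tfrac12,
\]
where we used $K^{16}\le T^{16/5}$, $d\ge T^4$ and $T\ge24^5$.

Assume $\mathcal B$ and follow the true run. We maintain a counter $k$, which is reset to $K^3$ at the start of each block. We claim that before each round of block $j$, the true payoff of every earlier round agrees, near the query of that round, with the corresponding payoff of $\mathcal E_{j,k}$.

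The claim is vacuous in round~1. If it holds before round $t$, locality implies that the true run and the run in $\mathcal E_{j,k}$ have had the same queries and answers. They therefore make the same query $z_t$, which is $(j,k)$-blind. Replace $k$ by the index $k'$ of Lemma~\ref{lem:progress}. The lemma gives agreement near $z_t$, and~\eqref{eq:sandwich} preserves agreement near earlier queries. At the end of a block, \eqref{eq:sandwich} with $k'=n$ gives the claim for $(j+1,K^3)$.

Consider one block. If $k\le\bar k-K$ at the start of all its rounds, their gaps sum to at least $2nK^{-2}=2K^3$. Otherwise, the rounds that start with $k\le\bar k-K$ increase the counter by more than $\bar k-K-K^3\ge n/256$. By Lemma~\ref{lem:progress}, their gaps sum to at least $K^3/(13\cdot256)$. Gaps are nonnegative, so
\[
\E\,\dualgap_T\ge JK^3/6656.
\]
This expectation includes $P$ and $Q$, so the bound also holds for some fixed pair $(P,Q)$.

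\subsubsection{The parameters}
Let $T_0=24^5$. Let $K_1$ be the largest multiple of $4$ with $K_1^5\le T$. Let $K_2$ be the smallest multiple of $4$ with $K_2\ge24$ and $K_2^7\ge8T/V$, where $K_2=\infty$ if $V=0$.

If $K_2\le K_1$, take $K=K_2$ and $J=\lfloor T/K^5\rfloor$. Then~\eqref{eq:switch} gives $V_T\le8T/K^7\le V$. Otherwise take $K=K_1$ and $J=1$, so that $V_T=0$. In both cases $T\lesssim JK^5\le T$ and $K\lesssim\min\{T^{1/5},(T/V)^{1/7}\}$. Hence
\[
JK^3\gtrsim T/K^2\gtrsim T^{3/5}+T^{5/7}V^{2/7}.
\]
This proves the theorem.\qed

\section{Proof of Theorem~\ref{thm:upper}}

For an interval $I$ of rounds, let $R(I)=\max_{z\in Z}\avg_{t\in I}\ip{F_t}{z_t-z}$.

\begin{lemma}\label{lem:dda}
Run~\eqref{eq:dda} for $N\ge2/\eta$ rounds, where $1/\eta$ is a positive integer. Let $g_t=F_t+\xi_t$, with $\norm{F_t}\lesssim1$ and $\xi_t$ as in gradient feedback. Averages over $t$ below run over $1\!:\!N$.
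\begin{itemize}
\item[(a)] For every $z\in Z$ determined before the run,
\[
\E\avg_t\big[\ip{F_t}{z_t-z}+\norm{r_t}^2\big]\le\frac{\E\norm{z_1-z}^2}{\eta N}+C\eta.
\]
\item[(b)] $\E\big[R(1\!:\!N)+\avg_t\norm{r_t}^2\big]\lesssim(\eta N)^{-1}+\eta+N^{-1/2}$.
\item[(c)] There are deterministic intervals $I_t\subset1\!:\!N$ such that, with $\omega_t=\avg_{\tau\in I_t}\norm{z_\tau-z_t}$, both $\E\avg_tR(I_t)$ and $\E\avg_t\omega_t$ are at most $C\big(\sqrt\eta+\E\avg_t\norm{r_t}\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
Since $\eta\le1$, each $a_t$ lies in $Z$. Let $\Psi_t(z)=\frac12(\norm{z_t-z}^2+\norm{a_t-z}^2)$ and $B_t=\frac12(\norm{g_t+r_t}^2+\norm{r_t}^2)$. Then $\E B_t\lesssim1$. Expanding the squares and using that $\Pi_Z$ is nonexpansive gives
\begin{equation}\label{eq:energy}
\ip{g_t}{z_t-z}+\norm{r_t}^2\le\frac{\Psi_t(z)-\Psi_{t+1}(z)}{\eta}+\eta B_t\qquad\text{for all }z\in Z.
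\end{equation}
Summing and taking expectations proves (a).

Let $I=\{s,\dots,e-1\}$ be deterministic. The $\xi_t$ are martingale differences and $\norm{z}\le\sqrt2$ on $Z$, so $\E\max_z\avg_{t\in I}\ip{\xi_t}{z-z_t}\le\sqrt{2/|I|}$. Averaging~\eqref{eq:energy} over $I$ therefore yields
\begin{equation}\label{eq:window}
\E\big[R(I)+\avg_{t\in I}\norm{r_t}^2\big]\le\frac{\E\max_z\big(\Psi_s(z)-\Psi_e(z)\big)}{\eta|I|}+C\eta+\sqrt{\frac2{|I|}}.
\end{equation}
Taking $I=1\!:\!N$ proves (b).

For (c), let $L=1/\eta$. Take $(s,e)=(t,t+L)$ if $t\le N-L$, and $(s,e)=(t-L,t)$ otherwise. Set $I_t=\{s,\dots,e-1\}$ and
\[
\bar r_t=\avg_{\tau\in I_t}\norm{r_\tau},\qquad\Delta_t=\norm{r_s}+\norm{r_e}+\bar r_t.
\]
For $\tau,\tau'\in[s,e]$, the anchor update gives $\norm{a_\tau-a_{\tau'}}\le\bar r_t$. Hence $\norm{z_\tau-z_{\tau'}}\le\norm{r_\tau}+\norm{r_{\tau'}}+\bar r_t$. Since $t\in\{s,e\}$, this shows $\omega_t\le2\Delta_t$. Since $Z$ is bounded, it also shows $\Psi_s(z)-\Psi_e(z)\lesssim\Delta_t$ for all $z\in Z$. By~\eqref{eq:window}, $\E R(I_t)\lesssim\E\Delta_t+\sqrt\eta$. Each interval is used for at most two values of $t$, so $\sum_t\Delta_t\le6\sum_t\norm{r_t}$. This proves (c).\qed
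\end{proof}

We now prove the theorem. If the last block is incomplete, extend it by repeating $f_T$ with exact subgradients. This can only increase the cumulative gap.

Fix a block and number its rounds from $1$. Let $\nu$ be the payoff variation inside it, and put $N=K^4$ and $\eta=K^{-2}$. Any two payoffs of the block differ by at most $\nu$. By convexity and concavity, for every round $t$ of the block, every $\tau\le N$ and every $z=(x,y)\in Z$,
\[
f_t(x_\tau,y)-f_t(x,y_\tau)\le\ip{F_\tau}{z_\tau-z}+2\nu.
\]
Average this over $\tau\in1\!:\!N$ and use Jensen's inequality. Separately, for $t\le N$, average it over $\tau\in I_t$ and use the Lipschitz property. We obtain
\begin{align}
0\le\gap_{f_t}(\bar z)&\le R(1\!:\!N)+2\nu,\label{eq:commit}\\
\gap_{f_t}(z_t)&\le R(I_t)+\sqrt2\,\omega_t+2\nu\qquad(t\le N).\label{eq:explore}
\end{align}
Lemma~\ref{lem:dda}(b) and~\eqref{eq:commit} imply
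\begin{equation}\label{eq:output}
\E\gap_{f_t}(\bar z)+\E\avg_{\tau\le N}\norm{r_\tau}^2\lesssim K^{-2}+\E\nu.
\end{equation}
Thus $\E\avg_\tau\norm{r_\tau}\lesssim\sqrt{K^{-2}+\E\nu}\le K^{-1}+K\E\nu$. Lemma~\ref{lem:dda}(c) and~\eqref{eq:explore} now give
\begin{equation}\label{eq:burst}
\E\sum_{t\le N}\gap_{f_t}(z_t)\lesssim K^3+K^5\E\nu.
\end{equation}
By~\eqref{eq:output}, the commitment rounds obey the same bound. Summing over the $\lceil T/K^5\rceil$ blocks,
\[
\E\,\dualgap_T\lesssim K^3+TK^{-2}+K^5V\lesssim T^{3/5}+T^{5/7}V^{2/7}.
\]
This proves the theorem.\qed

\section{Proof of Corollary~\ref{cor:last}}\label{app:last}

Use epochs $i=1,2,\dots$ of length $32^{i+1}$. Epoch $i$ contains one exploration phase of Algorithm~\ref{alg:dda} with $K=2^i$. Its starting round is uniform among those for which the phase fits in the epoch. There are at least $32^{i+1}/2$ such rounds. In all other rounds the players use the average $\bar z$ from the previous epoch, or $z^\circ$ if $i=1$.

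The feedback is memoryless, so the law of the exploration iterates does not depend on the starting round. A fixed round $t$ of epoch $i$ is any given exploration step with probability at most $2/32^{i+1}$. By~\eqref{eq:output} and~\eqref{eq:burst} with $\nu=0$,
\[
\E\gap_f(z_t)\lesssim4^{-i}+8^i/32^i\lesssim t^{-2/5},
\]
because $t\le2\cdot32^{i+1}$. Conversely, a dimension-free guarantee of order $o(t^{-2/5})$ would sum to $o(T^{3/5})$. This contradicts Theorem~\ref{thm:lower} with $V=0$.\qed

\section{Proof of Theorem~\ref{thm:smooth}}

\subsubsection{Part (a)}
We combine~\eqref{eq:dda} with recursive anchoring~\cite{allenzhu,chenluo}. Let $M=2^S$, $N=8M^2$ and $c_0=z^\circ$. For stages $j=0,\dots,S$, set
\[
\mu_j=\frac{2^j}{M},\qquad\eta_j=\frac{2^{-j}}{M},\qquad F^j(z)=F(z)+\sum_{i\le j}\mu_i(z-c_i).
\]
Stage $j$ runs~\eqref{eq:dda} for $N$ rounds from $c_j$ with step $\eta_j$, adding the known term $F^j-F$ to the feedback. The average of its iterates is $c_{j+1}$. After stage $S$, the players commit to $c_{S+1}$.

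Each $F^j$ is $3$-Lipschitz, bounded by an absolute constant, and $\mu_j$-strongly monotone. Let $z_j^*$ solve its variational inequality, that is, $\ip{F^j(z_j^*)}{z_j^*-z}\le0$ for all $z\in Z$. Then
\begin{equation}\label{eq:strong}
\ip{F^j(z)}{z-z_j^*}\ge\mu_j\norm{z-z_j^*}^2\qquad\text{for all }z\in Z.
\end{equation}
Put $e_j=\E\norm{c_j-z_j^*}^2$. Since $1/(\eta_jN)=\mu_j/8$ and $\eta_j=4^{-j}\mu_j$, Lemma~\ref{lem:dda}(a) gives
\begin{equation}\label{eq:stage}
\E\avg_t\big[\mu_j\norm{z_t-z_j^*}^2+\norm{r_t}^2\big]\le\mu_j\big(e_j/8+C4^{-j}\big).
\end{equation}
Test the variational inequality of $z_{j+1}^*$ at $z_j^*$ and apply~\eqref{eq:strong}. This gives $\ip{z_{j+1}^*-c_{j+1}}{z_{j+1}^*-z_j^*}\le0$, and so $\norm{c_{j+1}-z_{j+1}^*}\le\norm{c_{j+1}-z_j^*}$. By~\eqref{eq:stage} and Jensen's inequality, $e_{j+1}\le e_j/8+C4^{-j}$. Hence $e_j\lesssim4^{-j}$.

It follows that in stage $j$,
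\[
\E\avg_t\norm{r_t}\lesssim\sqrt{\eta_j},\qquad\E\avg_t\norm{z_t-z_j^*}\lesssim2^{-j},\qquad\E\norm{c_{j+1}-c_j}\lesssim2^{-j}.
\]
For $i\le j$, the triangle inequality then bounds both $\E\norm{z_j^*-c_i}$ and $\E\avg_t\norm{z_t-c_i}$ by $C2^{-i}$. Therefore
\begin{equation}\label{eq:bias}
\E\norm{(F^j-F)(z_j^*)}+\E\avg_t\norm{(F^j-F)(z_t)}\lesssim(j+1)/M.
\end{equation}
For each $z\in Z$, the map $z'\mapsto\ip{F^j(z')}{z'-z}$ is $C$-Lipschitz on $Z$. With $R$ computed from $F^j$, this gives
\[
\lgap(z_t)\le R(I_t)+C\omega_t+C\norm{(F^j-F)(z_t)}.
\]
By Lemma~\ref{lem:dda}(c), the expected cost of all stages is at most
\[
CN\sum_{j\le S}\big(\sqrt{\eta_j}+(j+1)/M\big)\lesssim M^{3/2}.
\]

The function $\lgap$ is $C$-Lipschitz, and $\lgap(z_S^*)\lesssim\norm{(F^S-F)(z_S^*)}$. Since $\E\norm{c_{S+1}-z_S^*}\lesssim1/M$, \eqref{eq:bias} gives $\E\lgap(c_{S+1})\lesssim(S+1)/M$. The cost of the first $T$ rounds is thus $O(M^{3/2}+T(S+1)/M)$. Choose $M$ within a factor of two of $(T\log T)^{2/5}$.

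For the anytime bound, use the schedule of Appendix~\ref{app:last}, with the stages for $M=4^i$ as the exploration phase of epoch $i$. They last $8(2i+1)16^i\le32^{i+1}/2$ rounds and cost $O(8^i)$. Their output has expected linearized gap $O(i4^{-i})$. The same calculation gives $\E\lgap(z_t)\lesssim t^{-2/5}\log(2t)$.

\subsubsection{Part (b)}
Let $n=32\lceil T^{2/5}\rceil$ and $\beta=T^{-2}$, with $T$ large enough that $n\ge2048$. Draw $P,Q\in\R^{d\times n}$ independently and uniformly with orthonormal columns $p_i$ and $q_i$. Define
\[
\mathcal C=\{b\in\R^n:n^{-1/2}=b_1\ge b_2\ge\dots\ge b_n\ge0\},\qquad(Db)_i=b_i-b_{i+1},
\]
where $b_{n+1}=0$. The operator norm of $D$ is at most $2$. On $\mathcal C$ we have $\norm{b}\le1$, $Db\ge0$ and $|Db|_1=n^{-1/2}$. Consider the convex-concave game
\[
f(x,y)=\min_{b\in\mathcal C}\Big\{\ip{QDb}{y}+\tfrac12\norm{x-Pb}^2\Big\}.
\]
The unique minimizer is $b=\Pi_{\mathcal C}(P^\top x-D^\top Q^\top y)$. Hence $F(z)=(x-Pb,-QDb)$, which is $6$-Lipschitz. We analyze $f$ with an oracle of variance at most $3$. Dividing both by $6$ gives an admissible instance.

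\paragraph{The oracle.}
Let $\kappa=\kappa(z)$ be the largest $i$ with $\max\{|\ip{x}{p_i}|,|\ip{y}{q_i}|\}\ge\beta$, or $\kappa=1$ if there is none. Define $\hat b$ like $b$, after zeroing the entries of $P^\top x$ and $Q^\top y$ beyond $\kappa$. Then $\norm{b-\hat b}\le3\sqrt n\beta$.

The vector projected to obtain $\hat b$ vanishes beyond $\kappa+1$. Zeroing the entries beyond $\kappa+1$ preserves $\mathcal C$, so $\hat b$ also vanishes there. Put $s=\hat b_{\kappa+1}=(D\hat b)_{\kappa+1}$, with $s=0$ if $\kappa=n$. Then $F(z)=G_0+G_1+G_2$, where
\[
G_0=\Big(x-\sum_{i\le\kappa}\hat b_ip_i,\ -\sum_{i\le\kappa}(D\hat b)_iq_i\Big),\qquad G_1=-s(p_{\kappa+1},q_{\kappa+1}),
\]
and $\norm{G_2}\le7\sqrt n\beta$. The oracle returns
\[
g=G_0+\zeta_1G_1/s^2+10T\zeta_2G_2,
\]
where $\zeta_1$ and $\zeta_2$ are independent Bernoulli variables with means $s^2$ and $1/(10T)$. The middle term is omitted if $s=0$. This oracle is memoryless and unbiased, with variance at most $2+490Tn\beta^2\le3$.

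\paragraph{The price of success.}
Suppose $\kappa<n$. Let $v=Db$, and let $v_{\le\kappa}$ consist of its first $\kappa$ entries. Deviating only in $y$, and using $\norm{v}\le|v|_1=n^{-1/2}$, we get
\[
\lgap(z)\ge\norm{v}-\ip{v}{Q^\top y}\ge\norm{v}-\norm{v_{\le\kappa}}-\beta\ge\frac{\sqrt n}{2}v_{\kappa+1}^2-\beta.
\]
The numbers $s$ and $v_{\kappa+1}$ lie in $[0,n^{-1/2}]$ and differ by at most $6\sqrt n\beta$. Thus, for every $z\in Z$,
\begin{equation}\label{eq:price}
s^2\le2\lgap(z)/\sqrt n+14\beta.
\end{equation}

\paragraph{The price of slow progress.}
Let $m=n/32$ and suppose $\kappa(z)\le m$. Exchanging maximum and minimum gives
\[
\max_{y'\in Y}f(x,y')=\min_{b'\in\mathcal C}\Big\{\norm{Db'}+\tfrac12\norm{x-Pb'}^2\Big\}.
\]
If $b'_{2m+1}\le1/(2\sqrt n)$, the first $2m$ entries of $Db'$ sum to at least $1/(2\sqrt n)$, and so $\norm{Db'}\ge2/n$. Otherwise $b'_i-\ip{x}{p_i}\ge1/(4\sqrt n)$ for $m<i\le2m$, and the quadratic term is at least $1/1024\ge2/n$. On the other hand, choosing $b'$ with $Db'$ constant and playing $Pb'$ shows that the value of the game is at most $1/n$. Hence
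\begin{equation}\label{eq:base}
\kappa(z)\le m\quad\Longrightarrow\quad\lgap(z)\ge\gap_f(z)\ge1/n.
\end{equation}

\paragraph{The interaction.}
For $k\in1\!:\!n$, define an auxiliary oracle $\mathcal O_k$. It computes $\kappa$ using only indices $i\le k$, always sets $\zeta_2=0$, and sets $\zeta_1=0$ when $\kappa=k$. It depends only on the first $k$ columns of $P$ and $Q$. Couple all runs through the same seed and the same uniform variables for the coins.

Let $\mathcal B$ be the event that $\zeta_2=0$ in all rounds of the true run and that, for each $k$, every query of the run with $\mathcal O_k$ has $\kappa(z)\le k$. By~\eqref{eq:sphere}, for large $T$,
\[
\Pr(\mathcal B^c)\le\tfrac1{10}+4Tn^2e^{-(d-n)\beta^2/2}\le\tfrac14.
\]
Let $\Sigma_t$ count the rounds up to $t$ of the true run in which $\zeta_1=1$. We claim that $\kappa(z_t)\le1+\Sigma_{t-1}$ on $\mathcal B$. Put $k=1+\Sigma_{t-1}$; we may assume $k<n$. By induction, each earlier query has $\kappa\le k$, with strict inequality if $\zeta_1=1$ in that round. So the true run and the run with $\mathcal O_k$ have received the same answers. They make the same query $z_t$, which proves the claim.

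Write $\Lambda=\E\sum_{t\le T}\lgap(z_t)$. If $\Pr(\Sigma_T\ge m)\ge1/4$, then~\eqref{eq:price} gives
\[
n/128\le\E\Sigma_T\le2\Lambda/\sqrt n+14/T,
\]
so $\Lambda\gtrsim n^{3/2}$. Otherwise, with probability at least $1/2$, every query has $\kappa\le m$. Then~\eqref{eq:base} gives $\Lambda\ge T/(2n)$. In both cases $\Lambda\gtrsim T^{3/5}$, and the bound holds for some fixed $(P,Q)$.\qed

\section{Proof of Theorem~\ref{thm:prox}}

Define the smoothed gap
\[
E_t=\max_{z=(x,y)\in Z}\Big\{f_t(x_t,y)-f_t(x,y_t)-\tfrac{\lambda_t}{2}\norm{z}^2\Big\}.
\]
The maximizer is $\hat z_t=(\hat x_t,\hat y_t)$. We have $E_1\le4$ and $\gap_{f_t}(z_t)\le E_t+\lambda_t$. For all $z\in Z$, strong concavity and the Lipschitz property give, respectively,
\begin{align*}
f_t(x_t,y)-f_t(x,y_t)&\le E_t+\tfrac{\lambda_t}{2}\norm{z}^2-\tfrac{\lambda_t}{2}\norm{z-\hat z_t}^2,\\
f_t(\hat x_t,y)-f_t(x,\hat y_t)&\le\sqrt2\,\norm{z-\hat z_t}.
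\end{align*}
Add $t$ times the first inequality to the second. By convexity and concavity, and since $\sqrt2\,a-\frac{\sqrt t}{2}a^2\le t^{-1/2}$ for all real $a$,
\[
(t+1)\big[f_t(x_{t+1},y)-f_t(x,y_{t+1})\big]\le tE_t+\tfrac{\sqrt t}{2}\norm{z}^2+t^{-1/2}.
\]
Now replace $f_t$ by $f_{t+1}$, use $\sqrt t\le(t+1)\lambda_{t+1}$, and maximize over $z$:
\[
(t+1)E_{t+1}\le tE_t+t^{-1/2}+2(t+1)\rho(f_{t+1},f_t).
\]
Summing gives $tE_t\le4+2\sqrt t+2tV_t$, and hence $\gap_{f_t}(z_t)\le7/\sqrt t+2V_t$. With restarts every $L$ rounds, the cumulative gap is at most $14\lceil T/L\rceil\sqrt L+2LV$. The stated choice of $L$ completes the proof.\qed

\end{document}
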